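\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,enumitem}
\newcommand{\VC}{{\rm VC}}
\newcommand{\error}{{\rm error}}
\newcommand{\mist}{{\rm mistakes}}
\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\MMM}{\mathcal M}
\newcommand{\Tr}{\mathit{Transfer}}
\newcommand{\Two}{\mathit{TwoTransfers}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{\Large Private Semi-Supervised Learning in Two Relabeling Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A {\em private semi-supervised learner} learns from a sample in which few examples carry labels, and protects every example, labeled or not. Beimel, Nissim, and Stemmer (SODA 2015) proved that any private learner can be converted into one whose number of labels is proportional to the VC dimension, with total sample size of the same order as before. Their conversion enlarges the labeled set over many rounds, and is analyzed by several inductions.

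We give a short proof with no iteration. The labels are first transferred to a small random set of unlabeled examples. From there they are transferred to a full-size sample at once, by an exponential mechanism with a very large privacy parameter. Sub-sampling pays for this parameter, and the payment is made only in unlabeled examples. The proof covers proper and improper learners, under pure or approximate privacy, and relies only on Sauer's lemma and a classical VC generalization bound.
\end{abstract}

\section{Introduction}

Private learning, introduced by Kasiviswanathan et al.~\cite{KLNRS}, asks for a PAC learner~\cite{Valiant} that is differentially private~\cite{DMNS} with respect to its sample. Privacy can be expensive. Thresholds have VC dimension one, yet the number of examples needed to learn them privately grows with the domain~\cite{FX,BNSV,ALMM}.

Beimel, Nissim, and Stemmer~\cite{BNS} showed that the additional examples need not be labeled. Their main theorem~\cite[Theorem~4.14]{BNS} starts from a $(1,\delta)$-private learner for a class $C$ with error $\alpha$, failure probability $\beta$, and sample size $n$. It produces an $(\epsilon,\delta)$-private learner with error $O(\alpha)$ and failure probability $O(\beta)$ that uses $O(n/\epsilon)$ examples, of which only
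$$O\left(\frac{\VC(C)}{\alpha\epsilon}\log\frac{1}{\alpha\beta}\right)$$
are labeled.\footnote{Statement numbers refer to the arXiv version of~\cite{BNS}. Throughout, $\epsilon\leq1$, as in the sub-sampling claim from which that theorem is derived.} Since $\Omega(\VC(C))$ labels are needed even without privacy~\cite{EHKV}, the VC dimension characterizes the labeled sample complexity of private learning.

The difficulty is to make the number of labels independent of $n$. Write $v=\VC(C)$. To extend $k$ labels to $n$ new points, one can choose among the roughly $(n/v)^v$ dichotomies of these points with the exponential mechanism~\cite{MT}. With a constant privacy parameter, this calls for $k\approx\frac{v}{\alpha}\log\frac{n}{v}$. Algorithm $LabelBoost$ of~\cite{BNS} removes the logarithm by growing the labeled set over $O(\log^*n)$ rounds. Each round has its own accuracy and confidence parameters, and discards most of the current labeled set to restore privacy. Separate inductions then control the privacy, the sizes of the sets, and the accumulated error.

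\subsection{This Work}

We replace the iteration by one observation. Suppose that the exponential mechanism charges a factor of $b$ for each mistake. It is accurate once $b^{\alpha k}$ is well above $(n/v)^v$. For $b\approx\sqrt{n/k}$, this holds with $k\approx\frac{v}{\alpha}\log\frac1\alpha$, {\em however large $n$ is}.

Now each of the $k$ examples can change output probabilities by a factor of $b^2$. This is repaired by picking each of them at random out of about $b^2$ candidates, which takes $kb^2\approx n$ examples in all. We cannot afford that many labeled examples, but we can afford that many unlabeled ones. So we pick the $k$ examples from the unlabeled data, and label them by a preliminary run of the same mechanism with $b=2$. That run labels only $k$ points, so $n$ plays no part in it. The whole construction is
$$
\underbrace{S}_{k\text{ labeled}}
\;\xrightarrow{\;\;b=2\;\;}\;
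\underbrace{R}_{k\text{ unlabeled}}
\;\xrightarrow{\;\;b=4\sqrt{n/k}\;\;}\;
\underbrace{T}_{4n\text{ unlabeled}}
\;\xrightarrow{\;\;n\text{ draws}\;\;}\;
\text{the given learner}.
$$

This proves the theorem in full, with a slightly better dependence on $\beta$ (Theorem~\ref{thm:main}; see Table~\ref{table:compare}). All the privacy statements that we use are proved below. Two other results of~\cite{BNS} follow in a few lines: their generic learner, now without a sanitizer (Corollary~\ref{cor:generic}), and their active learner, whose number of labels does not depend on $\epsilon$ (Theorem~\ref{thm:active}).

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
\hline\hline
 & $LabelBoost$~\cite{BNS} & This work\\
\hline
Relabeling steps & $O(\log^*n)$ & two\\
Privacy amplification & in every round & once, on the input\\
Accuracy and confidence & change with the round & fixed\\
Inductions over rounds & privacy, size, error & none\\
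Labels & $O\big(\frac{v}{\alpha\epsilon}\log\frac1{\alpha\beta}\big)$ & $O\big(\frac{1}{\alpha\epsilon}(v\log\frac1\alpha+\log\frac1\beta)\big)$\\[2pt]
\hline\hline
\end{tabular}
\caption{\small The two transformations. Both use $O(n/\epsilon)$ examples in total.}
\label{table:compare}
\end{table}

\subsection{Related Work}

The closest work is~\cite{BNS}, and we keep its outline: choose a dichotomy with the exponential mechanism, relabel, and run the given learner on a resample. We also use its observation that privacy survives relabeling because a dichotomy extends to one more point in at most two ways. Our relabeling step scores a dichotomy by the best concept that realizes it, which reduces that argument to a comparison between the sum and the maximum of two numbers. Scores that optimize over an auxiliary concept were used for other relabeling tasks by Alon et al.~\cite{ABMS} and by Li, Wang, and Ye~\cite{LWY}. Naor et al.~\cite{NNSY} and Karni and Tsfadia~\cite{KT} chain relabeling steps and, as we do, pass on only the newly labeled batch.

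Amplification by sub-sampling goes back to~\cite{KLNRS}, and is known to apply to large privacy parameters (see~\cite[Claim~4.3]{BNS} and~\cite{BBG}). Sampling with replacement was analyzed by Bun et al.~\cite{BNSV}. Claim~\ref{claim:sampling} is a version of these known results. Our contribution is to combine amplification with a large privacy parameter so as to remove the iteration. We know of no earlier proof of the theorem that does without it.

The last step of the utility proof in~\cite[Lemma~4.12]{BNS} applies a VC bound for $C$ to the final hypothesis, and so needs the given learner to be proper. For the related reduction from agnostic to realizable learning, Alon et al.~\cite{ABMS} handle improper learners through the generalization properties of differential privacy. We instead count the outputs of the learner over all labelings of its sample, a set also used by Hopkins et al.~\cite{HKLM}.

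\section{Preliminaries}

\paragraph{Notation.} Logarithms are in base 2. We fix a class $C$ of concepts $c:X\to\{0,1\}$ with VC dimension $1\leq v<\infty$, and parameters $\alpha,\beta\in(0,\frac12]$. (For $v=0$, or for larger $\alpha$ or $\beta$, there is nothing to prove.) The usual measurability conditions are assumed. For $T=(x_1,\dots,x_t)$ let $h(T)=(h(x_1),\dots,h(x_t))$. For a class $H$, let $\Pi_H(t)$ be the maximum of $|\{h(T):h\in H\}|$ over $T\in X^t$.

We write $\error_\mu(f,h)=\Pr_{x\sim\mu}[f(x)\neq h(x)]$, and $\error_T(f,h)$ when $\mu$ is uniform over the entries of $T$. For a labeled database $S$, the number of entries $(x,y)$ with $h(x)\neq y$ is $\mist_S(h)$.

\paragraph{Differential Privacy.} Different entries will at first enjoy different amounts of privacy, so we state the definition entry by entry.

\begin{defn}[\cite{DMNS,DKMMN}]
An algorithm $\MMM$ {\em $(K,\delta)$-protects} entry $j$ of its input if
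$$\Pr[\MMM(D)\in F]\leq K\cdot\Pr[\MMM(D')\in F]+\delta$$
for every set $F$ of outputs and all databases $D,D'$ that agree outside entry $j$. It is {\em $(\epsilon,\delta)$-differentially private} if it $(e^\epsilon,\delta)$-protects every entry. Privacy is {\em pure} if $\delta=0$.
\end{defn}

\paragraph{Private Semi-Supervised Learning.} The input consists of $n$ points, the first $m$ of which come with labels.\footnote{In~\cite{BNS} a missing label is written as $\bot$. To accept every database over $X\times\{0,1,\bot\}$, read $\bot$ as $0$ in the first $m$ entries and ignore the labels of the others. This is done entry by entry, so privacy is unaffected.}

\begin{defn}[\cite{KLNRS,BNS}]
An {\em $(\alpha,\beta,\epsilon,\delta,n,m)$-PSSL} for $C$ is an $(\epsilon,\delta)$-differentially private algorithm with the following property. For every $c\in C$ and every distribution $\mu$ on $X$, given $n$ i.i.d.\ points from $\mu$ with the first $m$ labeled by $c$, it outputs $f$ with $\error_\mu(c,f)\leq\alpha$ with probability at least $1-\beta$. It is {\em proper} if its output is always in $C$.
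\end{defn}

\paragraph{VC Bounds.} Set
$$G(s)=\left(\frac{es}{v}\right)^v,\qquad\qquad
k=\left\lceil\frac2\alpha\left(2v\log\frac{8e}{\alpha}+\log\frac1\beta\right)\right\rceil.$$
Sauer's lemma~\cite{Sauer} says that $\Pi_C(s)\leq G(s)$ for $s\geq v$. We use the classical generalization bound in the following form; the constants are checked in Appendix~\ref{sec:VC}.

\begin{fact}\label{fact:VC}
Let $s\geq k$. Then:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $G(2s)^2\leq\beta\,2^{\alpha s}$.
\item Let $H$ be a class with $\Pi_H(2s)\leq G(2s)$, and let $V$ consist of $s$ i.i.d.\ points from $\mu$. With probability at least $1-4\beta$, all $f\in H$ and $h\in C$ satisfy $\error_\mu(f,h)\leq2\,\error_V(f,h)+4\alpha$.
\end{enumerate}
\end{fact}

\section{Reducing the Labeled Sample Complexity in Two Steps}

Our building block, $\Tr_b$ (Algorithm~\ref{alg:transfer}), uses a labeled database $S$ to label another database $T$. The database $S$ is not passed on.

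\begin{algorithm}
\caption{$\Tr_b$}\label{alg:transfer}
{\bf Input:} A base $b\geq2$, a labeled database $S$, and an unlabeled database $T=(x_1,\dots,x_t)$.
\begin{enumerate}[itemsep=1pt]
\item Give each $z\in\{0,1\}^t$ the weight $W(z)=\max\{b^{-\mist_S(h)}\,:\,h\in C,\ h(T)=z\}$, where $\max\emptyset=0$.
\item Draw $z$ with probability proportional to $W(z)$, and output $(x_i,z_i)_{i=1}^t$.
\end{enumerate}
\end{algorithm}

\begin{lem}\label{lem:transfer}
Let $\MMM$ be any algorithm, and let $\BBB(S,T)=\MMM(\Tr_b(S,T))$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\BBB$ $(b^2,0)$-protects every entry of $S$.
\item If $\MMM$ $(K,\delta)$-protects every entry of its input, then $\BBB$ $(4K,\delta)$-protects every entry of $T$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Changing an entry of $S$ changes each weight, and hence the total weight, by a factor of at most $b$. So the probability of each $z$ changes by a factor of at most $b^2$.

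(b) Suppose that $x_j$ is changed. Let $u$ be a labeling of the other $t-1$ entries, and let $W_0,W_1$ be the weights of its two extensions to entry $j$. Then $\max\{W_0,W_1\}$ is the maximum of $b^{-\mist_S(h)}$ over all $h\in C$ that agree with $u$, which does not depend on $x_j$. Hence $W_0+W_1$ changes by a factor of at most 2, and so does the total weight. The probabilities $w_u,w'_u$ of obtaining $u$ in the two executions are therefore within a factor of 4.

Let $p_u,p'_u$ be the probabilities of an output in $F$ in the two executions, conditioned on $u$. Given $u$, the inputs to $\MMM$ agree outside entry $j$, so $p_u\leq Kp'_u+\delta$. Thus
$$\sum_u w_up_u\;\leq\; K\sum_u w_up'_u+\delta\;\leq\;4K\sum_u w'_up'_u+\delta.\qedhere$$
\end{proof}

For the analysis, fix a concept attaining the maximum in $W(z)$ for the drawn $z$, and call it the {\em chosen concept}. The output of $\Tr_b$ is $T$ labeled by this concept.

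\begin{claim}\label{claim:transfer}
If $S$ is labeled by $c\in C$, then the chosen concept $h$ satisfies $\error_S(c,h)\leq\alpha$, except with probability at most $\Pi_C(t)\cdot b^{-\alpha|S|}$.
\end{claim}

\begin{proof}
The total weight is at least $W(c(T))=1$. At most $\Pi_C(t)$ labelings have positive weight, and each one for which the conclusion fails has weight below $b^{-\alpha|S|}$.
\end{proof}

Algorithm $\Two$ (Algorithm~\ref{alg:two}) calls $\Tr$ twice and then runs the given learner.

\begin{algorithm}
\caption{$\Two$}\label{alg:two}
{\bf Setting:} An $(\alpha,\beta,1,\delta,n,n)$-PSSL $\AAA$ for $C$, with $n\geq k$. Let $b=4\sqrt{n/k}$.\\
{\bf Input:} A labeled database $S$ of size $k$, and unlabeled databases $R$ of size $k$ and $T$ of size $4n$.
\begin{enumerate}[itemsep=1pt]
\item $\widehat R\leftarrow\Tr_2(S,R)$.
\item $\widehat T\leftarrow\Tr_b(\widehat R,T)$.
\item Run $\AAA$ on $n$ independent uniform draws from $\widehat T$, and return its output $f$.
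\end{enumerate}
\end{algorithm}

The next claim serves twice: for Step~3, and later for amplifying privacy.

\begin{claim}\label{claim:sampling}
Let $K\geq2$ and $\epsilon>0$, and suppose that $\MMM$ $(K,\delta)$-protects each of its $s$ entries. Let $\BBB$ run $\MMM$ on $s$ independent uniform draws from a database of size $N\geq1+sK/\epsilon$. Then $\BBB$ is $(\epsilon,(e^\epsilon-1)\delta)$-differentially private.
\end{claim}

\begin{proof}
Let $D,D'$ agree outside entry $j$, and fix a set $F$ of outputs. Let $q$ be the probability of an output in $F$ when all draws are made from the other $N-1$ entries. Clearly $\Pr[\BBB(D')\in F]\geq(1-\frac1N)^sq$.

As $K\geq2$, the inequality $p\leq Kp'+\delta$ implies $p+\delta\leq K(p'+\delta)$. In the execution on $D$, let $J$ be the number of draws that hit entry $j$. Redrawing these, one at a time, from the other entries gives
$$\Pr[\BBB(D)\in F]+\delta\leq a\,(q+\delta),\qquad\text{where}\quad a=\mathbb E[K^J]=\left(1+\tfrac{K-1}{N}\right)^s.$$
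The claim follows, since $a\leq a\,(1-\frac1N)^{-s}=(1+\frac{K}{N-1})^s\leq e^\epsilon$.
\end{proof}

\begin{lem}\label{lem:privacy}
$\Two$ $(4,0)$-protects the entries of $S$, $(4b^2,0)$-protects the entries of $R$, and $(4e,2\delta)$-protects the entries of $T$.
\end{lem}

\begin{proof}
For $S$, apply Lemma~\ref{lem:transfer}(a) to Step~1. For $R$, note that Steps~2--3 $(b^2,0)$-protect the entries of $\widehat R$ by Lemma~\ref{lem:transfer}(a), and apply Lemma~\ref{lem:transfer}(b) to Step~1. For $T$, note that Step~3 $(e,2\delta)$-protects the entries of $\widehat T$ by Claim~\ref{claim:sampling}, as $4n\geq1+en$. Now fix $\widehat R$, which does not depend on $T$, and apply Lemma~\ref{lem:transfer}(b) to Step~2.
\end{proof}

\begin{lem}\label{lem:utility}
If the points of $S,R,T$ are i.i.d.\ from $\mu$ and $S$ is labeled by $c\in C$, then the output of $\Two$ satisfies $\error_\mu(c,f)\leq19\alpha$ with probability at least $1-15\beta$.
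\end{lem}

\begin{proof}
Let $h_1,h_2$ be the concepts chosen in Steps~1 and~2. We first show that each of the inequalities
\begin{equation}\label{eq:empirical}
\error_S(c,h_1)\leq\alpha,\qquad\error_R(h_1,h_2)\leq\alpha,\qquad\error_T(h_2,f)\leq\alpha
\end{equation}
fails with probability at most $\beta$. By Claim~\ref{claim:transfer} and Fact~\ref{fact:VC}(a), the first fails with probability at most $G(k)2^{-\alpha k}\leq\beta$. The second fails with probability at most
$$G(4n)\,b^{-\alpha k}=G(k)\,2^{-\alpha k}\left(\frac{4n}{k}\right)^{v-\alpha k/2}\leq\beta,$$
because $\alpha k\geq2v$. This is where the dependence on $n$ disappears. The third is the guarantee of $\AAA$ for the target $h_2$ and the uniform distribution over the entries of $T$.

It remains to pass from the samples to $\mu$. By Fact~\ref{fact:VC}(b) with $H=C$, applied to $S$ and to $R$, except with probability $8\beta$ the first two inequalities imply $\error_\mu(c,h_1)\leq6\alpha$ and $\error_\mu(h_1,h_2)\leq6\alpha$.

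For the third we need another class $H$, as $f$ may lie outside $C$. Condition on the positions drawn in Step~3, on the points of $T$ at those positions, and on the coins of $\AAA$. Only the labels given to $\AAA$ are still undetermined, and they agree with a concept in $C$. So $f$ lies in a fixed set $H$ of at most $G(n)$ hypotheses. Let $V$ consist of the points at the first $3n$ positions of $T$ that were not drawn. Under the conditioning, they are still i.i.d.\ from $\mu$. The third inequality in~(\ref{eq:empirical}) gives $\error_V(h_2,f)\leq\frac43\alpha$. By Fact~\ref{fact:VC}(b), except with probability $4\beta$ this implies $\error_\mu(h_2,f)\leq7\alpha$.

The three errors add up to $19\alpha$, and the failure probabilities to $3\beta+8\beta+4\beta=15\beta$.
\end{proof}

To obtain the theorem, we hide each entry in a group whose size is proportional to its factor in Lemma~\ref{lem:privacy}.

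\begin{thm}\label{thm:main}
Let $0<\epsilon\leq1$ and $\delta\geq0$. If $C$ has an $(\alpha,\beta,1,\delta,n,n)$-PSSL $\AAA$, then it has a $(19\alpha,15\beta,\epsilon,\delta,O(\frac n\epsilon),m)$-PSSL $\BBB$, where
$$m\leq\frac{20k}{\epsilon}=O\left(\frac{\VC(C)\log\frac1\alpha+\log\frac1\beta}{\alpha\epsilon}\right).$$
If $\AAA$ is proper, then so is $\BBB$.
\end{thm}

\begin{proof}
Let $\MMM=\Two$ if $n\geq k$, and $\MMM=\AAA$ otherwise. Each entry $i$ of $\MMM$ is $(K_i,2\delta)$-protected, where $K_i\in\{4,4b^2,4e\}$ is given by Lemma~\ref{lem:privacy} in the first case, and $K_i=e$ in the second. The input of $\BBB$ is divided into disjoint groups, one for each entry of $\MMM$. Group $i$ has $\lceil4K_i/\epsilon\rceil$ examples, which are labeled if entry $i$ is. Algorithm $\BBB$ picks one example from each group, uniformly and independently, and runs $\MMM$ on these examples.

{\em Utility.} If the input points are i.i.d.\ from $\mu$, then so are the picked ones. Hence Lemma~\ref{lem:utility}, or the guarantee of $\AAA$, applies. The output is always an output of $\AAA$, so properness is preserved.

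{\em Privacy.} Suppose that an example in group $i$ is changed, and fix the picks in all other groups. The group has at least $1+3K_i/\epsilon$ examples. Claim~\ref{claim:sampling}, with $s=1$ and with $\epsilon/3$ in place of $\epsilon$, gives the factor $e^{\epsilon/3}$ and the additive term $(e^{\epsilon/3}-1)2\delta\leq\delta$. Now average over the other picks.

{\em Sample size.} Group $i$ has at most $5K_i/\epsilon$ examples. In both cases the sum of the $K_i$ is at most $4k$ over the labeled entries. Over all entries it is $4k+4b^2k+16en=4k+(64+16e)n=O(n)$ in the first case, and $en$ in the second.
\end{proof}

Starting from the generic learner of~\cite{KLNRS}, we recover the other general upper bound of Beimel et al.~\cite[Theorem~3.3]{BNS}, with $1/\alpha$ in place of $1/\alpha^3$.

\begin{cor}\label{cor:generic}
For $0<\epsilon\leq1$, every class $C$ over $\{0,1\}^d$ has a proper $(\alpha,\beta,\epsilon,0,N,m)$-PSSL with
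$$m=O\left(\frac{\VC(C)\log\frac1\alpha+\log\frac1\beta}{\alpha\epsilon}\right)\qquad\text{and}\qquad N=O\left(\frac{d\cdot\VC(C)+\log\frac1\beta}{\alpha\epsilon}\right).$$
\end{cor}

\begin{proof}
Given $n$ labeled examples $S$, let $\AAA$ output $h\in C$ with probability proportional to $e^{-\mist_S(h)/2}$. This is $(1,0)$-differentially private, as in Lemma~\ref{lem:transfer}(a). The target has weight 1, and a concept with error above $\alpha$ has expected weight at most $(1-\alpha(1-e^{-1/2}))^n\leq e^{-\alpha n/3}$. So $n=\lceil\frac3\alpha\ln\frac{|C|}{\beta}\rceil$ examples suffice, and $\ln|C|=O(dv)$ by Sauer's lemma. Apply Theorem~\ref{thm:main}, with $\alpha/19$ and $\beta/15$ in place of $\alpha$ and $\beta$ throughout.
\end{proof}

\section{Private Active Learners}

An active learner receives unlabeled examples and chooses which labels to request. In the model of Balcan and Feldman~\cite{BF}, its output must be differentially private as a function of the fully labeled sample, and the requests themselves are not published. The following implies~\cite[Theorem~5.8]{BNS}.

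\begin{thm}\label{thm:active}
Under the assumptions of Theorem~\ref{thm:main}, $C$ has an $(\epsilon,\delta)$-differentially private active learner with error $19\alpha$ and failure probability $15\beta$ that uses $O(n/\epsilon)$ examples and requests at most $k=O(\frac1\alpha(\VC(C)\log\frac1\alpha+\log\frac1\beta))$ labels.
\end{thm}

\begin{proof}
The learner $\BBB$ of Theorem~\ref{thm:main} has at most $k$ labeled groups, and reads one label from each. Request only those labels. The output distribution is unchanged.
\end{proof}

\appendix

\section{VC Bounds}\label{sec:VC}

The VC dimension of $C$ is the largest $s$ with $\Pi_C(s)=2^s$. Fact~\ref{fact:VC} is an instance of Vapnik's relative deviation inequality.

\begin{thm}[\cite{AST}; see also {\cite[Section~3]{CGM}}]\label{thm:relative}
Let $E$ be a class of functions from $X$ to $\{0,1\}$, let $\eta>0$, and let $V$ consist of $s$ i.i.d.\ points from $\mu$. Write $\mu(g)$ and $V(g)$ for the averages of $g$ under $\mu$ and over $V$. Then
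$$\Pr\left[\exists g\in E:\ \mu(g)-V(g)>\eta\sqrt{\mu(g)}\right]\leq4\,\Pi_E(2s)\,e^{-\eta^2s/4}.$$
\end{thm}

\begin{proof}[Proof of Fact~\ref{fact:VC}]
(a) Using $\log x\leq x$, and then $s\geq k$,
$$\log\left(G(2s)^2\right)=2v\log\frac{\alpha s}{4v}+2v\log\frac{8e}{\alpha}\;\leq\;\frac{\alpha s}{2}+2v\log\frac{8e}{\alpha}\;\leq\;\alpha s-\log\frac1\beta.$$

(b) Apply Theorem~\ref{thm:relative} with $\eta=2\sqrt\alpha$ and $E=\{f\oplus h:f\in H,\ h\in C\}$. Since $\Pi_E(2s)\leq\Pi_H(2s)\Pi_C(2s)\leq G(2s)^2$, part~(a) bounds the failure probability by $4\beta$. Outside the failure event, every $g\in E$ satisfies $\mu(g)-V(g)\leq2\sqrt{\alpha\mu(g)}\leq\mu(g)/2+2\alpha$, that is, $\mu(g)\leq2V(g)+4\alpha$.
\end{proof}

\end{document}
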